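# Removing the Check Points from Parallel Asynchronous Dual Coordinate Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asynchronous dual coordinate descent can diverge when threads act on outdated parameters. The remedy of Zhang and Hsieh stops all threads at periodic check points, and its analysis still needs bounded delay. We give an algorithm that needs neither check points nor a delay bound. Each update borrows a fraction of every feature it touches and later merges that fraction back, using two-word atomic operations. One upper bound on the dual objective is then nonincreasing under every interleaving of the threads. For convex losses that are smooth or Lipschitz, the method converges whenever every update eventually finishes and every sample is drawn infinitely often. It also retains parallel speedup. Consider $n$ samples of norm at most one, $d$ features, $1/\mu$-smooth losses and $p\le n$ threads. If the schedule is independent of the sampled indices and has delay at most $\tau$, then**

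$$O\Big(\Big(\tau+n+\frac{n\log(2pd)+p\Lambda}{\mu}\Big)\log\frac1\epsilon\Big)$$

**updates give expected relative dual error $\epsilon$. Here $\Lambda$ is the squared spectral norm of the entrywise absolute value of the data matrix. The delay is unknown to the algorithm and does not multiply the condition number. For nonnegative data, the other terms match the standard bound for synchronous mini-batches of size $p$, up to one logarithm.**

***Keywords*—Dual coordinate descent, Shared memory, Unbounded delay**

## I. Introduction

Dual Coordinate Descent (*DCD*) [1], [2] is a standard solver for linear SVMs and logistic regression. Its multi-core version, *PASSCoDe* [3], lets all threads read and modify one primal vector without waiting for each other. Zhang and Hsieh [4] observed that it diverges on common data sets, in one case with six threads. Their method, *PASSCoDe-fix*, periodically stops the threads, rescales the accumulated update, and reduces the step size when necessary.

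This repair gives up a main benefit of asynchrony, since one descheduled thread holds up all the others at the next check point. Its convergence theorem also requires a step size that shrinks with the largest delay. We ask whether one method can have three properties together: no thread waits, no schedule causes divergence, and additional threads give a speedup. A fixed step size cannot achieve this even on orthonormal data (Proposition 1).

The obstacle is the write phase. A thread can discard an outdated read. But once it has changed a dual variable, it must apply that change to every affected feature, and it can be suspended halfway through.

Our algorithm, *PASSCoDe-loan*, makes late writes safe. Every feature owns one unit of *mass*. A thread borrows part of this mass, takes a step that is safe for the part it holds, and returns the result by weighted averaging. We prove the following.

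- **Descent under every schedule.** For convex losses, no operation of any thread increases a potential that bounds the dual objective from above (Theorem 1).
- **Convergence with unbounded delay.** For smooth or Lipschitz convex losses, it suffices that every update finishes and every sample recurs. The schedule may be adversarial, and no sparsity or diagonal dominance is needed (Theorem 2).
- **Delay is an additive cost.** Under schedules independent of the samples, the data-dependent part of the rate involves the number of threads instead of the delay. For $1/\mu$-smooth losses, $p\le n$ and $p\Lambda\le n$, the update count is within $O(\log(2pd))$ of the serial bound for all $\tau\le n+n/\mu$. A weaker bound holds for schedules that react to the samples (Theorem 3).

Section II reviews earlier work, and Section III sets up the model. Section IV presents the algorithm and its guarantees, and Section V concludes. The proofs are in the Appendix (Section VI).

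## II. Related Work

**Asynchronous Coordinate Descent with Bounded Delay.** The speedup guarantees of [3], [5] allow delays up to order $n^{1/4}$ on favorable problems. Cheung, Cole and Tao [6] reach order $\sqrt n$, divided by a coupling parameter, without assuming independence between schedule and samples. They also prove this tight for the standard algorithm in their model. Carson and Ma [7] analyze linear systems under bounded delay. In the accelerated lock-free method of [8], the delay multiplies the condition number under a square root. Our method is not accelerated.

**Unbounded Delay.** Classical results for unbounded delay use a maximum-norm contraction, such as diagonal dominance [9], [10]. Step sizes adapted to the delays avoid that assumption [11], [12], at the price of steps that shrink as more updates overlap. The method of [13] has a delay-independent step size and works with full local gradients.

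For stochastic gradient methods, the largest delay can be replaced by the number of workers or by a delay quantile [14]–[16]; see also [17]. These results apply each update to the whole vector at once, so partly written updates do not arise. A synchronous algorithm can also be simulated on asynchronous memory by letting threads redo each other's work [18]. Our method repeats and discards nothing. We know of no earlier coordinate descent method with feature-by-feature writes that has the guarantees of both Theorems 2 and 3.

**Splitting and Merging Mass.** Several of our ingredients are known. Weighted values that are split and merged come from push-sum [19]. The closest work is that of Pang [20], who combines this mechanism with dual ascent over unreliable networks and uses a potential of the same form as ours. There, each node keeps a weighted copy of the whole vector. Dividing a quadratic among concurrent updates by convexity appears in [21], [22], and reserving part of a shared quantity resembles escrow transactions [23]. Our contributions are the protocol that lends mass feature by feature for one update, the rule that sizes the loans, and Theorems 2 and 3.

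## III. Background

Let $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$ be the rows of $X$, with $0<\|\boldsymbol x_i\|\le1$. Let $N(i)$ be the support of $\boldsymbol x_i$. For convex losses $\ell_i:\mathbb R\to\mathbb R$, the primal and dual objectives are

$$P(\boldsymbol w)=\frac12\|\boldsymbol w\|^2+\sum_i\ell_i(\boldsymbol x_i^T\boldsymbol w),\qquad D(\boldsymbol\alpha)=\frac12\|\boldsymbol w(\boldsymbol\alpha)\|^2+\sum_ih_i(\alpha_i),$$

where $\boldsymbol w(\boldsymbol\alpha)=\sum_i\alpha_i\boldsymbol x_i$ and $h_i(z)=\ell_i^*(-z)$. Their minima satisfy $P(\boldsymbol w^*)=-D^*$. We consider two cases.

- **Smooth case.** Each $\ell_i'$ is $1/\mu$-Lipschitz, so $h_i$ is $\mu$-strongly convex. This includes the squared hinge, logistic and square losses.
- **Lipschitz case.** Each $\ell_i$ is $G$-Lipschitz, so the domain of $h_i$ lies in $[-G,G]$. This includes the hinge loss.

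We write $\Lambda=\|\,|X|\,\|_2^2$, with absolute values taken entrywise. The gap of coordinate $i$ is

$$\Gamma_i(z;g)=h_i(z)+gz+\ell_i(g)=h_i(z)+gz-\min_{z'}\{h_i(z')+gz'\}\ge0.$$

### A. Serial and Synchronous Dual Coordinate Descent

In the smooth case, serial *DCD* needs $O((n+n/\mu)\log(1/\epsilon))$ updates [2]. With synchronous mini-batches of size $p$, the standard bound [24] is

$$O\Big(\Big(n+\frac{n+p\|X\|_2^2}{\mu}\Big)\log\frac1\epsilon\Big).\tag{1}$$

### B. Asynchronous Schedules

There are $p$ threads, and each performs one update at a time. An update starts by taking the next *ticket* from a shared counter and drawing an independent uniform sample. An execution is an infinite sequence of atomic operations. The *delay is at most $\tau$* if update $t$ always finishes before ticket $t+\tau$ is issued.

An *adaptive* schedule chooses the next thread with full knowledge of the past. A *sample-blind* schedule fixes the order of all operations in advance. In the latter model each update has time slots for all $d$ features, and slots outside $N(i)$ do nothing. Both models allow a thread to pause between any two operations.

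### C. Why a Fixed Step Size Is Not Enough

*PASSCoDe-$\gamma$* [4] is *PASSCoDe* with the curvature of each coordinate step multiplied by $1/\gamma$.

**Proposition 1.** *Let $X=I$, $\ell_i(g)=g^2/(2\mu)$, $p\ge8$ and $n\ge2$. Start PASSCoDe-$\gamma$ from $\boldsymbol\alpha=\boldsymbol 1$.*

*(a) If $\gamma>2/p$ and $\mu$ is small enough, it diverges almost surely under an adaptive schedule in which every update finishes.*

*(b) If $\gamma\le2/p$ and $\mu\le1$, it needs $\Omega(pn\log(1/\epsilon))$ updates for expected relative error $\epsilon$, even without delay.*

## IV. Proposed Algorithm

For each feature $j$, shared memory holds a *cell* $(v_j,f_j)$. The value $v_j$ is the working primal weight, and $f_j\in(0,1]$ is the fraction of lendable mass still available. The mass of the cell is

$$M_j=(3+f_j)/4.$$

Thus at most one quarter of the unit mass is ever on loan. Sample $i$ has a fixed *request* $a_{ij}>0$ for each $j\in N(i)$, and we put $a_{ij}=0$ otherwise.

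---

**Algorithm 1** *PASSCoDe-loan*

**Require:** $\boldsymbol\alpha$ with $D(\boldsymbol\alpha)<\infty$, $\boldsymbol v=\boldsymbol w(\boldsymbol\alpha)$, and $f_j=1$ for all $j$

Every thread loops over the following steps. The variables $m_j,y_j$ are private.

**step 1:** Take a ticket and draw $i$.

**step 2 (borrow):** For each $j\in N(i)$, do the following atomically. Let $A$ be the number of tickets issued since this update's ticket, and set

$$q=\min\{d,\ 1+\lfloor A/(2p)\rfloor\},\qquad f'=\frac{f_j}{1+a_{ij}f_j/q},$$

$$m_j\leftarrow(f_j-f')/4,\qquad y_j\leftarrow v_j,\qquad f_j\leftarrow f'.$$

**step 3 (coordinate step):** Let $g=\sum_{j\in N(i)}x_{ij}y_j$ and $H=\sum_{j\in N(i)}x_{ij}^2/m_j$. Atomically replace $\alpha_i$ by $\alpha_i+\delta$, where

$$\delta=\arg\min_{\delta'}\ h_i(\alpha_i+\delta')+g\delta'+\tfrac H2\delta'^2 .$$

Set $y_j\leftarrow y_j+\delta x_{ij}/m_j$ for all $j\in N(i)$.

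**step 4 (return):** For each $j\in N(i)$, atomically set

$$v_j\leftarrow\frac{M_jv_j+m_jy_j}{M_j+m_j},\qquad f_j\leftarrow f_j+4m_j.$$

---

An update costs $O(|N(i)|)$ operations and one scalar minimization, as in *PASSCoDe*. Each atomic operation modifies the counter, one cell, or one dual variable. We assume that a borrow reads the counter at the same instant, which matters only for Theorem 3.

### A. Why is no check point needed?

Call each cell and each outstanding loan a *parcel*. A parcel has a feature $j$, a mass $m$ and a value $y$. We regard the private changes in step 3 as simultaneous with the change of $\alpha_i$. Define

$$U=\sum_ih_i(\alpha_i)+\frac12\sum_{\text{parcels}}my^2 .$$

**Theorem 1.** *For any convex losses, any positive requests and any execution, no operation increases $U$. At all times $D(\boldsymbol\alpha)\le U$, with equality when no loan is outstanding. Moreover, for every $\boldsymbol z\in\mathbb R^d$,*

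$$U+P(\boldsymbol z)=\sum_i\Gamma_i(\alpha_i;\boldsymbol x_i^T\boldsymbol z)+\frac12\sum_{\text{parcels}}m(y-z_j)^2.\tag{2}$$

Taking $\boldsymbol z=\boldsymbol w^*$ and using $M_j\ge3/4$ shows that $U$ also controls the primal vector:

$$\|\boldsymbol v-\boldsymbol w^*\|^2\le\tfrac83\,(U-D^*).\tag{3}$$

The next theorem shows that the descent cannot stall above the optimum.

**Theorem 2.** *Assume the smooth or the Lipschitz case, and fix any positive requests. Consider any execution in which every update finishes and every sample is drawn infinitely often. Then $U\to D^*$. Consequently $D(\boldsymbol\alpha)\to D^*$ and $\boldsymbol v\to\boldsymbol w^*$.*

The statement is deterministic. Under uniform sampling, its condition on the samples holds almost surely.

### B. How much should a thread borrow?

Large loans permit long steps but leave less for other threads. We balance the two effects with weights computed once before training.

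Let $B=|X||X|^T$ and $k=\lceil\log_2(n+1)\rceil$, and set

$$\nu=\|B^k\boldsymbol 1\|_\infty^{1/k},\qquad\boldsymbol\pi=\sum_{l=0}^{k-1}\nu^{-l}B^l\boldsymbol 1 .$$

This takes $O(k)$ passes over the data. We have $\nu\le n^{1/(2k)}\Lambda\le2\Lambda$ and, entrywise,

$$B\boldsymbol\pi/\nu=\boldsymbol\pi-\boldsymbol 1+\nu^{-k}B^k\boldsymbol 1\le\boldsymbol\pi .$$

With $c_j=\sum_i\pi_i|x_{ij}|$ and $\lambda=\ln(128pd)$, choose

$$\frac1{a_{ij}}=\lambda+\frac{32\,p\,c_j}{n\,\pi_i|x_{ij}|},\qquad j\in N(i).\tag{4}$$

Since $\sum_j|x_{ij}|c_j=(B\boldsymbol\pi)_i\le2\Lambda\pi_i$, these requests satisfy

$$a_{ij}\le\frac1\lambda,\qquad\frac1n\sum_ia_{ij}\le\frac1{32p},\qquad\sum_{j\in N(i)}\frac{x_{ij}^2}{a_{ij}}\le\bar H:=\lambda+\frac{64p\Lambda}n.\tag{5}$$

They depend only on the data matrix and the number of threads.

**Theorem 3.** *Use the requests (4), and let $p\le n$. Let $\epsilon_0$ be the initial value of $D(\boldsymbol\alpha)-D^*$, and let $0<\epsilon\le\epsilon_0$. In the smooth case put*

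$$T_0=n+\frac{n\log(2pd)+p\Lambda}{\mu}.$$

*In the Lipschitz case use the same formula with $1/\mu$ replaced by $nG^2/\epsilon$. Suppose that the delay is at most $\tau$. Then $E[U]-D^*\le\epsilon$ once $T$ tickets have been issued, where:*

*(a) for every sample-blind schedule and every $\tau$,*

$$T=O\big((\tau+T_0)\log(2\epsilon_0/\epsilon)\big);$$

*(b) for every adaptive schedule with $p\le\tau\le n$,*

$$T=O\big((\tau/p)^3\,T_0\log(2\epsilon_0/\epsilon)\big).$$

*The implied constants are absolute.*

For nonnegative data $\Lambda=\|X\|_2^2$. Part (a) then differs from the synchronous bound (1) only by the additive $\tau$ and the logarithm in one term. In particular, threads may repeatedly sleep in mid-write for $T_0$ updates at the cost of a constant factor.

The divisor $q$ in Algorithm 1 is what lets us treat slow reads. It limits how much error a slow thread can collect in its loans. Slow writes need no special treatment.

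## V. Conclusions

Lending mass turns asynchronous dual coordinate descent into a descent method for a single potential. For smooth or Lipschitz convex losses, this gives convergence without check points or a delay bound, provided that updates finish and samples recur. Under sample-blind schedules, the delay only adds to the number of updates.

The results have limits. They count updates and ignore cache traffic. The constants are large, and we report no experiments, although the requests can be tuned freely without affecting Theorems 1 and 2. On dense data $\Lambda$ can be of order $n$ even when $\|X\|_2^2$ is small, and Theorem 3 then promises no speedup. Finally, a thread that never resumes cannot cause divergence, but it can prevent exact convergence.

## VI. Appendix

For an update $u$, we write $i(u),\delta_u,g_u,H_u$ for its quantities in Algorithm 1. The decrease of $U$ at its coordinate step is $e_u$. The *load* of a set of updates on feature $j$ is $\sum_ua_{i(u)j}$. "Time $t$" means the moment just before ticket $t$ is issued.

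To treat both kinds of loss together, put $\zeta=0$ in the smooth case. In the Lipschitz case, let $\mu>0$ be a free parameter and put $\zeta=2\mu G^2$.

### A. Proof of Proposition 1

Here $h_i(z)=\mu z^2/2$. An update that reads $\hat w_i$ maps $\alpha_i$ to $(\alpha_i-\gamma\hat w_i)/(1+\gamma\mu)$.

(a) Run each thread alone until it has drawn sample 1 and changed $\alpha_1$. Pause it before it writes $w_1$. When all $p$ threads are paused, let them finish, and repeat. All of them read the same $w_1$, so each repetition multiplies $\alpha_1$ by

$$(1+\gamma\mu)^{-p}-\gamma\sum_{l=1}^p(1+\gamma\mu)^{-l}.$$

As $\mu\to0$, this tends to $1-p\gamma<-1$.

(b) Without delay, an update multiplies one coordinate by $(1-\gamma)/(1+\gamma\mu)\ge1-4/p$. Since $D(\boldsymbol\alpha)=(1+\mu)\|\boldsymbol\alpha\|^2/2$, it multiplies $E[D]$ by at least $1-8/(pn)$. □

### B. Proof of Theorem 1

For each feature $j$, its parcels satisfy

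$$\sum m=1,\qquad\sum my=w_j(\boldsymbol\alpha).\tag{6}$$

This holds initially. Borrowing splits a parcel and returning merges two, and both preserve these sums. A coordinate step adds $\delta x_{ij}$ to both sides of the second equation. All masses remain positive.

By Jensen's inequality, (6) gives $D(\boldsymbol\alpha)\le U$, with equality if each feature has one parcel. Expanding the squares in (2) and using (6) proves that identity.

It remains to check the three operations. A borrow leaves $U$ unchanged. A coordinate step decreases it by

$$e_u=h_i(\alpha_i)-h_i(\alpha_i+\delta_u)-g_u\delta_u-\tfrac12H_u\delta_u^2\ \ge\ \tfrac12H_u\delta_u^2,\tag{7}$$

because $\delta_u$ minimizes an $H_u$-strongly convex function. Returning a loan $(m,y)$ decreases it by

$$\frac{M_jm}{2(M_j+m)}(y-v_j)^2\ge0.\tag{8}$$

This proves the theorem. □

### C. Two Auxiliary Propositions

The first adapts the standard argument of [2].

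**Proposition 2.** *Let $\alpha_i$ be the value just before the coordinate step of update $u$, where $i=i(u)$. For every $g\in\mathbb R$ and $H\ge H_u$,*

$$\Gamma_i(\alpha_i;g)\le\Big(1+\frac{2H}\mu\Big)\Big(e_u+\frac{(g-g_u)^2}{2H}\Big)+\zeta.$$

*Proof.* Let $z$ minimize $h_i(z)+gz$. Put $s=\mu/(\mu+2H)$ and $\delta=s(z-\alpha_i)$. We claim that

$$h_i(\alpha_i)-h_i(\alpha_i+\delta)-g\delta-H\delta^2\ge s\big(\Gamma_i(\alpha_i;g)-\zeta\big).$$

In the smooth case this follows from strong convexity and $\mu s(1-s)/2=Hs^2$. In the Lipschitz case it follows from convexity and $H\delta^2\le4Hs^2G^2\le s\zeta$.

By the optimality of $\delta_u$, the left side is at most $e_u+(g_u-g)\delta-H\delta^2/2$. This is at most $e_u+(g-g_u)^2/(2H)$. □

We will also use the Cauchy–Schwarz bound

$$(g_u-\boldsymbol x_{i(u)}^T\boldsymbol z)^2\le H_u\sum_jm_j(y_j-z_j)^2,\tag{9}$$

where the $y_j$ are the values that $u$ borrowed.

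**Proposition 3.** *(a) Suppose that a loan is made on feature $j$ for sample $i$ with divisor $q$. Suppose that the updates then holding loans on $j$, including the new one, have load at most $W$ on $j$. Then*

$$\frac{a_{ij}}{4q(1+W)^2}\le m\le\frac{a_{ij}}{4q}.$$

*(b) A return of mass $m$ that decreases $U$ by $e$ changes $v_j$ by at most $\sqrt{4me}$.*

*(c) Suppose that the updates returning to $j$ during an interval have load at most $W$ on $j$, and that these returns decrease $U$ by $\Delta_j$ in total. Then $v_j$ varies by at most $\sqrt{W\Delta_j}$ during the interval.*

*Proof.* (a) With $a=a_{ij}/q$ we have $4m=af_jf'$ and $f'\le f_j\le1$. It therefore suffices to show $f'\ge1/(1+W)$.

List the outstanding loans on $j$ in the order they were made. Let $m_1,m_2,\dots$ be their masses and $a_1,a_2,\dots$ their divided requests. Put $r_0=1$ and $r_l=1-4(m_1+\dots+m_l)$.

When loan $l$ was made, the free fraction was at most $r_{l-1}$. The map $f\mapsto a_lf^2/(1+a_lf)$ is increasing, so $4m_l\le a_lr_{l-1}^2/(1+a_lr_{l-1})$. This rearranges to $1/r_l\le1/r_{l-1}+a_l$. The last $r_l$ equals $f'$, so $1/f'\le1+W$.

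(b) The change is $m(y-v_j)/(M_j+m)$. By (8), its square is $2me/(M_j(M_j+m))\le4me$.

(c) Sum (b) over the returns, and use $4m\le a_{ij}$ and Cauchy–Schwarz. □

### D. Proof of Theorem 2

By Theorem 1, $U$ has a limit $U_\infty\ge D^*$. Fix a moment $s$. Let $\boldsymbol z$ be the vector $\boldsymbol v$ at that moment, and let $\eta=U(s)-U_\infty$.

By (3), $\boldsymbol z$ lies in a fixed bounded set. Hence the sum (2) is always at most a constant $C$ independent of $s$. By Proposition 3(a) and $q\le d$, all loan masses are bounded below. So every $H_u$ is at most a constant $H_{\max}$.

Call an update *new* if it starts after $s$. *Mark* the following terms of (2):

- the terms of the cells;
- the terms of loans made after $s$;
- the terms $\Gamma_i$ of coordinates on which a new update has taken a step.

Let $Z$ be the sum of the marked terms. At moment $s$ we have $Z=0$. An operation that involves only marked terms cannot increase $Z$, by Theorem 1. The other operations are of three kinds.

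*1. Return of an unmarked loan (at most $pd$ times).* By Proposition 3(b), $v_j$ moves by at most $\sqrt\eta$. The new term of the cell is at most $(v_j-z_j)^2+\eta\le\frac83Z+\eta$. Thus the new value $Z^+$ is at most $4Z+\eta$.

*2. Coordinate step of an update that is not new (at most $p$ times).* By (7), $H_u\delta_u^2\le2\eta$. So the marked loan terms of this update become at most twice their former sum plus $2\eta$. By (7) and (9), the term $\Gamma_i$ grows by at most

$$|\delta_u|\,|g_u-\boldsymbol x_i^T\boldsymbol z|\le2\sqrt{C\eta}.$$

Thus $Z^+\le2Z+2\eta+2\sqrt{C\eta}$.

*3. Coordinate step of a new update on an unmarked coordinate (at most $n$ times).* All loans of this update are marked. Proposition 2 with $H=H_u$, together with (9), shows that just before the step

$$\Gamma_i(\alpha_i;\boldsymbol x_i^T\boldsymbol z)\le(1+2H_{\max}/\mu)(Z+\eta)+\zeta.$$

The value $Z^+$ is at most $Z$ plus this quantity. In the Lipschitz case take $\mu=\sqrt{Z+\eta}$, or let $\mu\to0$ if $Z+\eta=0$.

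In all three cases $Z^+\le\varphi(Z+\eta)$, for one continuous nondecreasing function $\varphi$ that is independent of $s$ and has $\varphi(0)=0$. There are at most $pd+p+n$ such operations. Hence $Z\le\psi(\eta)$ at all later times, where $\psi$ is independent of $s$ and $\psi(\eta)\to0$ as $\eta\to0$.

By the hypotheses, eventually every term is marked. Then $Z=U+P(\boldsymbol z)\ge U_\infty-D^*$. Letting $s\to\infty$ gives $\eta\to0$, and so $U_\infty=D^*$. The remaining claims follow from Theorem 1 and (3). □

### E. Progress in One Window

From now on the requests satisfy (5). At a given moment, define

$$S=\sum_{\text{loans}}m(y-v_j)^2.$$

Let $S_i$ be the part of this sum held by updates with sample $i$.

**Lemma 1.** *Consider an interval during which $U$ decreases by $\Delta$. Suppose that the updates active at some moment of the interval have load at most $W$ on every feature. Let $J$ be a set of samples. Suppose that each of them is drawn by an update that starts and finishes in the interval and uses divisors at most $\bar q$. Then, with $\boldsymbol\alpha,\boldsymbol v,S_i$ taken at the start of the interval,*

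$$\sum_{i\in J}\Big(\Gamma_i(\alpha_i;\boldsymbol x_i^T\boldsymbol v)-\tfrac12S_i-\zeta\Big)_+\le K\Delta,\qquad K=9(1+W)^2\Big(1+\frac{\bar q\bar H}\mu\Big).$$

*Proof.* Let $o_j$ be the largest deviation of the value of cell $j$ from $v_j$ during the interval. For an active update $u$, put $\rho_u=\sum_ja_{i(u)j}o_j^2$. Proposition 3(c) gives $\sum_jo_j^2\le W\Delta$, so

$$\sum_u\rho_u\le W^2\Delta.\tag{10}$$

Fix $i\in J$, put $g=\boldsymbol x_i^T\boldsymbol v$, and designate one update for $i$ as in the hypothesis.

Other updates may change $\alpha_i$ before the designated one does. By (7) and (9), the step of such an update $u$ lowers $\Gamma_i(\cdot\,;g)$ by

$$e_u+\tfrac12H_u\delta_u^2+\delta_u(g_u-g)\le3e_u+\frac{(g_u-g)^2}{2H_u}\le3e_u+\frac12\sum_jm_j(y_j-v_j)^2.$$

In the last term, loans made before the interval contribute their share of $S_i/2$. Loans made during the interval contribute at most $\rho_u/8$.

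For the designated update $u$, Proposition 3(a) and (5) give

$$H_u\le H:=4\bar q(1+W)^2\bar H.$$

Cauchy–Schwarz and (5) give $(g_u-g)^2\le\bar H\rho_u$. By Proposition 2, the gap just before its step is therefore at most

$$\Big(1+\frac{2H}\mu\Big)\Big(e_u+\frac{\rho_u}{8(1+W)^2}\Big)+\zeta.$$

Add these bounds and sum over $i\in J$. No update is counted twice. By (10) and $\sum_ue_u\le\Delta$, the sum in the lemma is at most

$$\Big(3+\frac{W^2}8+\frac98\Big(1+\frac{2H}\mu\Big)\Big)\Delta\le K\Delta.\qquad\square$$

We next bound the loads. We have $0\le\lambda a_{ij}\le1$, and $\exp(x)\le1+2x$ on $[0,1]$. By (5), the load $W_j$ of $k$ independent uniform samples therefore satisfies $E[\exp(\lambda W_j)]\le\exp(\lambda k/(16p))$. Markov's inequality gives

$$\Pr\Big[W_j>1+\frac k{16p}\Big]\le\frac1{128pd}.\tag{11}$$

**Lemma 2.** *Condition on the history at time $t$. Suppose that the updates then active have load at most $W_0$ on every feature. Suppose also that a fixed set of at least $b/2$ of the tickets $t,\dots,t+b-1$ is certain to finish by time $t+b$. Let $K$ be as in Lemma 1, with*

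$$W=W_0+2+\frac b{16p},\qquad\bar q=\Big\lceil\frac b{2p}\Big\rceil.$$

*Then the expected decrease of $U$ between times $t$ and $t+b$ is at least*

$$\frac{\min\{b,n\}}{6nK}\big(U+P(\boldsymbol v)-S-n\zeta\big),$$

*where $U,\boldsymbol v,S$ are taken at time $t$.*

*Proof.* Select $k=\lceil\min\{b,n\}/2\rceil$ of the tickets that are certain to finish, and let $J$ be the set of their samples. Their divisors are at most $\bar q$.

Fix $i$. For a selected ticket $u$, consider the event that

- $u$ draws $i$;
- no other selected ticket draws $i$;
- the other $b-1$ tickets have load at most $1+b/(16p)$ on every feature.

By independence and (11), its probability is at least $\frac1n(1-\frac12-\frac1{128})\ge\frac1{3n}$. These $k$ events are disjoint. On each of them, $i\in J$ and the load condition of Lemma 1 holds.

Taking expectations in Lemma 1 bounds the expected decrease from below by

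$$\frac k{3nK}\sum_i\Big(\Gamma_i(\alpha_i;\boldsymbol x_i^T\boldsymbol v)-\tfrac12S_i-\zeta\Big)_+ .$$

Finally, (2) with $\boldsymbol z=\boldsymbol v$ gives $\sum_i\Gamma_i(\alpha_i;\boldsymbol x_i^T\boldsymbol v)=U+P(\boldsymbol v)-S/2$. □

### F. Proof of Theorem 3

We divide the execution into phases. Consider a phase starting at time $t_0$, and condition on the history at that time. Let $V$ be the value of $U-D^*$ at $t_0$, and let $\Delta$ be the decrease of $U$ over the whole phase. Throughout the phase,

$$U-D^*\ge V-\Delta,\qquad\|\boldsymbol v-\boldsymbol w^*\|^2\le\tfrac83V.\tag{12}$$

**Part (a).** Put $K=225(1+\bar H/\mu)$. A phase consists of $2\tau$ tickets followed by $\lceil6nK/p\rceil$ windows of $2p$ tickets each.

Let $t$ be the start of one window, and let $\mathcal A$ be the set of updates active at time $t$. This set has fewer than $p$ elements. Because the schedule is sample-blind, $\mathcal A$ and all divisors are fixed in advance. Every update that overlaps a member of $\mathcal A$ has a ticket later than $t_0$, so (11) applies to its sample.

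Call a loan *capped* if $1+\lfloor A/(2p)\rfloor>d$, so that its divisor is $d$. Consider an uncapped loan of $u\in\mathcal A$ on feature $j$, with divisor $q$. At most $p+A\le3pq$ updates are active between the ticket of $u$ and this borrow.

Let $\mathcal G$ be the event that

- $\mathcal A$ has load at most $17/16$ on every feature; and
- for each such uncapped borrow slot before time $t$, those updates have load at most $2q$ on $j$.

There are at most $pd$ conditions, so $\Pr[\mathcal G]\ge127/128$ by (11). The event $\mathcal G$ is determined at time $t$.

*Error held in loans.* Let $\boldsymbol v^u$ be the vector of cell values when $u$ takes its ticket. For an uncapped loan outstanding at time $t$, write $y-w_j^*$ as the sum of three parts:

1. $v_j^u-w_j^*$;
2. the change of $v_j$ between the ticket and the borrow;
3. $\delta_ux_{i(u)j}/m$, if the coordinate step has occurred.

Let $\Delta_j$ be the decrease due to returns to $j$ during the phase. On $\mathcal G$, Proposition 3 bounds $m$ times the square of part 2 by

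$$\frac{a_{i(u)j}}{4q}\cdot2q\Delta_j=\frac12a_{i(u)j}\Delta_j .$$

Summed over all loans, this is at most $\sum_j\Delta_j$. The corresponding sum for part 3 is at most $\sum_uH_u\delta_u^2\le2\sum_ue_u$. Together these are at most $2\Delta$.

For a capped loan, combine parts 1 and 2. The square of their sum is at most $\frac83V$ by (12), and the mass is at most $a_{i(u)j}/(4d)$. Hence, on $\mathcal G$,

$$\sum_{\text{loans}}m(y-w_j^*)^2\le3R+6\Delta,\qquad R=\sum_{u\in\mathcal A}\sum_j\frac{a_{i(u)j}}4\Big((v_j^u-w_j^*)^2+\frac{8V}{3d}\Big).\tag{13}$$

The sample $i(u)$ is independent of $\boldsymbol v^u$. By (5) and (12),

$$E[R]\le p\cdot\frac1{128p}\cdot\frac{16V}3=\frac V{24}.$$

*Progress in the window.* The loans on each feature have total mass at most $1/4$, so

$$S\le2\sum_{\text{loans}}m(y-w_j^*)^2+\tfrac12\|\boldsymbol v-\boldsymbol w^*\|^2.$$

Strong convexity gives $P(\boldsymbol v)\ge-D^*+\frac12\|\boldsymbol v-\boldsymbol w^*\|^2$. With (12) and (13), we obtain on $\mathcal G$

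$$U+P(\boldsymbol v)-S\ge V-6R-13\Delta.$$

At least $p$ of the $2p$ updates of the window finish within it, and the schedule fixes which ones. On $\mathcal G$, apply Lemma 2 with $b=2p$ and $W_0=15/8$, so that $W=4$ and $\bar q=1$. Outside $\mathcal G$ the decrease is nonnegative. The expected decrease in the window is therefore at least

$$\frac p{6nK}\Big(\frac{127}{128}V-\frac V4-13E[\Delta]-n\zeta\Big)\ge\frac p{6nK}\Big(\frac V2-13E[\Delta]-n\zeta\Big).$$

Summing over the windows gives $E[\Delta]\ge V/2-13E[\Delta]-n\zeta$. This also holds trivially when the right side is negative. Consequently,

$$E[V-\Delta]-2n\zeta\le\tfrac{27}{28}\,(V-2n\zeta).\tag{14}$$

In the Lipschitz case choose $\mu=\epsilon/(8nG^2)$, so that $2n\zeta=\epsilon/2$. In both cases a phase has $O(\tau+nK)=O(\tau+T_0)$ tickets. Iterating (14) over $O(\log(2\epsilon_0/\epsilon))$ phases proves (a).

**Part (b).** Put $r=\tau/p\ge1$. A phase now has $4\tau$ tickets. Let $t=t_0+2\tau$.

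Let $\mathcal G$ be the event that the first $2\tau$ tickets have load at most $W_0=1+r/8$ on every feature. Samples in ticket order are independent and uniform under an adaptive schedule too. So $\Pr[\mathcal G]\ge127/128$ by (11).

Every loan outstanding at time $t$ was made after time $t-\tau$. Every return between those two times belongs to one of the first $2\tau$ tickets of the phase. On $\mathcal G$, Proposition 3(c) and (7) therefore give

$$S\le2\cdot\tfrac14W_0\Delta+2\sum_uH_u\delta_u^2\le(W_0/2+4)\Delta,$$

where the sum runs over the coordinate steps of the phase.

The tickets $t,\dots,t+\tau-1$ finish by time $t+2\tau$. Apply Lemma 2 with $b=2\tau$, for which $K=O(r^3(1+\bar H/\mu))$. Using $P(\boldsymbol v)\ge-D^*$ and (12), we get

$$E[\Delta]\ge\frac\tau{6nK}\Big(\frac V2-\Big(5+\frac{W_0}2\Big)E[\Delta]-n\zeta\Big).$$

Since $\tau\le n$ and $K\ge9(1+W_0)^2$, the coefficient of $E[\Delta]$ on the right has absolute value at most 1. Hence

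$$E[V-\Delta]-2n\zeta\le\Big(1-\frac\tau{24nK}\Big)(V-2n\zeta).$$

Choose $\mu$ as in part (a) and iterate over the phases. The number of tickets needed is

$$O\big(nK\log(2\epsilon_0/\epsilon)\big)=O\big(r^3T_0\log(2\epsilon_0/\epsilon)\big).\qquad\square$$
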